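# Storage Bounds for Regularized Linear Inversion with a Fixed Number of Online Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** The range-preserving method of Ito and Jin stores left singular vectors of the forward matrix and applies the adjoint once per data vector. We study how many bits an arbitrary method must store if it uses $t$ matrix–vector products per data vector and attains the error $O(\delta^{1/2})$ under the canonical source condition. We treat $n\times m$ matrices with $\sigma_j\le j^{-s}$, fixed $t\geq 1$, small noise levels $\delta$, and $N=\min(n,m)\ge k=\lceil\delta^{-1/(2s)}\rceil$. Random seeds independent of the matrix are free. Let $d_a=\sum_{j\le N}\min\{1,(k/j)^{2as}\}$. If each data vector is to be inverted with probability $2/3$, the least storage has order $kd_t$. If all data vectors are to be inverted simultaneously, its order lies between $kd_{t-1}$ and $kd_{\lfloor t/2\rfloor}$. These two bounds match for every $s$ when $t\le2$, and for every $t$ when $s>1/2$. In particular, against worst-case noise every method with one product needs order $kN$ bits, whereas for $s>1/2$ a second product lowers this to $k^2$.

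## 1 Introduction

Consider the linear inverse problem
$$Ax=b,\qquad b=Ax^\dagger+e, \tag{1.1}$$
with $A\in\mathbb R^{n\times m}$. We call the data *admissible* if
$$x^\dagger=A^*w,\qquad \|w\|\le1,\qquad \|e\|\le\delta. \tag{1.2}$$
The optimal order of the reconstruction error under (1.2) is $\delta^{1/2}$ [11].

When (1.1) is solved for many data vectors, it pays to compress $A$ in advance. Ito and Jin [14] compute a randomized singular value decomposition (RSVD) and return
$$\tilde x=A^*\sum_{i=1}^k\tilde\sigma_i^{-2}(\tilde u_i,b)\tilde u_i, \tag{1.3}$$
or a Tikhonov variant. Their RSVD for tall matrices satisfies $A^*\tilde u_i=\tilde\sigma_i\tilde v_i$. So the product with $A^*$ in (1.3) takes the place of the stored right singular vectors, and about $nk$ numbers remain in memory. This raises the question of how much storage one product, or a few, can replace.

We study this question for the class
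$$\mathcal A_s=\{A\in\mathbb R^{n\times m}:\sigma_j(A)\le j^{-s}\text{ for all }j\},\qquad s>0,$$
allowing arbitrary preprocessing and arbitrary adaptive, nonlinear reconstruction. Put $N=\min(n,m)$ and $k=\lceil\delta^{-1/(2s)}\rceil$, assume $N\ge k$, and define
$$d_a=\sum_{j=1}^N\min\{1,(k/j)^{2as}\}\asymp\begin{cases}k^{2as}N^{1-2as},&2as<1,\\ k\log(2N/k),&2as=1,\\ k,&2as>1.\end{cases} \tag{1.4}$$

A randomized method may achieve the error $O(\delta^{1/2})$ *pointwise*, that is, with good probability for each admissible data vector. It may also achieve it *uniformly*, that is, with good probability for all of them at once. The estimates in [14] are of the uniform kind. Let $S_{\rm pt}(t)$ and $S_{\rm un}(t)$ be the least numbers of stored bits when $t$ products are allowed per data vector and the random seed is not counted. For fixed $t\ge1$ and small $\delta$, we prove
$$S_{\rm pt}(t)\asymp kd_t,\qquad kd_{t-1}\lesssim S_{\rm un}(t)\lesssim kd_{\lfloor t/2\rfloor}. \tag{1.5}$$

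Since $d_0=N$, this gives $S_{\rm un}(1)\asymp kN$. For $n\le m$ this order is attained by a quantized form of (1.3), so no method with one product and the same guarantee improves on it. For $s>1/2$, either a second product or the pointwise guarantee removes the dependence on the discretization. We do not determine the order of $S_{\rm un}(t)$ when $t\ge3$ and $2s\lfloor t/2\rfloor\le1$.

The closest lower bounds concern matrix–vector complexity without preprocessing; see [5, 10, 17] for linear systems and [2, 18] for eigenvectors and low-rank approximation. They do not apply once a factorization has been stored. The analysis of ill-posed problems in [15] counts functionals of the data, with the operator known. Lower bounds with preprocessing exist for discrete oracles and for access to matrix entries [12, 20]. We know of no published lower bound on storage for regularization with matrix–vector products.

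Several of our ingredients are known. The upper bounds combine RSVD regularization [14, 19] and power iteration [13] with sketches coupled by a small core matrix [7]; see [3] for related preconditioners. The lower bounds use the Krylov simulation of Chewi et al. [6], in the form given by Shamir [17]. They also use the standard device of guessing the stored string and solving many instances at once (cf. [1]). The distinction between the two guarantees has a counterpart in compressed sensing [8]. The new steps are a large deviation bound for block Krylov spaces with the sharp exponent $kd_a$, and a proof that worst-case noise makes the first product useless.

Section 2 gives the model and the tools. Section 3 constructs the schemes, Section 4 proves the lower bounds, and Section 5 discusses the results. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\mathcal R(\cdot)$ for the range, $P_\Phi$ for the orthogonal projection onto $\Phi$, and $\mathbf e_i$ for coordinate vectors. The constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, depend only on $s$, $t$ and the accuracy factor $\gamma$ defined below. In Section 3 they do not depend on $\gamma$.

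## 2 Preliminaries

### 2.1 The model

A *scheme with $S$ bits and $t$ products* has three parts:

- a random seed $\omega$, whose law does not depend on $A$ or $b$;
- an offline map $(A,\omega)\mapsto z\in\{0,1\}^S$;
- an online procedure that receives $(z,\omega,b)$, adaptively requests at most $t$ products $Av$ or $A^*v$, and returns $\hat x$.

All maps are Borel and may depend on $n,m,s,\delta$. Arithmetic is exact and computation is free. Given $\gamma>0$, the scheme *succeeds* if $\|\hat x-x^\dagger\|\le\gamma\sqrt\delta$.

The pointwise guarantee requires success with probability at least $2/3$ for every $A\in\mathcal A_s$ and every $(w,e)$ in (1.2). The uniform guarantee requires that, for every $A\in\mathcal A_s$, with probability at least $2/3$ the scheme succeeds for all such $(w,e)$. The least possible values of $S$ are $S_{\rm pt}(t)\le S_{\rm un}(t)$. We take $\delta\le1$, so that
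$$k^{-s}\le\sqrt\delta\le2^sk^{-s}. \tag{2.1}$$

### 2.2 Gaussian matrices

The following facts are standard; see [9, Theorem II.13] and [13, Section 10].

**Lemma 2.1.** *Let $G\in\mathbb R^{r\times\ell}$ be standard Gaussian and let $u>0$.*

1. *If $f$ is $1$-Lipschitz for $\|\cdot\|_F$, then $\mathbb P(f(G)>\mathbb Ef(G)+u)\le\exp(-u^2/2)$.*
2. *If $r\le\ell$, then all $r$ singular values of $G$ lie within $\sqrt r+u$ of $\sqrt\ell$, except with probability $2\exp(-u^2/2)$.*
3. *For a fixed matrix $M$, $\mathbb E\|MG\|\le\sqrt\ell\,\|M\|+\|M\|_F$.*

We also need Borell's reverse hypercontractive inequality [4]. We use its two-function form, which follows from the reverse Hölder inequality as in [16].

**Lemma 2.2.** *Let $G,G'$ be independent centered Gaussian vectors with the same law, and let $0<\rho<1$. For measurable $f_1,f_2\ge0$,*
$$\mathbb E\big[f_1(G)f_2(\rho G+\sqrt{1-\rho^2}\,G')\big]\ge\big(\mathbb Ef_1(G)^{1-\rho}\;\mathbb Ef_2(G)^{1-\rho}\big)^{1/(1-\rho)}.$$

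If $f_1,f_2\le1$, the right-hand side is at least $(\mathbb Ef_1(G)\,\mathbb Ef_2(G))^{1/(1-\rho)}$.

### 2.3 Quantization

Call a matrix *graded* if its singular values satisfy $\sigma_j\le C\max(1,k/j)^p$ for all $j$, with constants $C$ and $p$. Products of two graded matrices are graded, because $\sigma_{2j-1}(MM')\le\sigma_j(M)\sigma_j(M')$.

**Lemma 2.3.** *Let $K\in\mathbb R^{\ell\times\ell'}$ satisfy $\|K\|\le C$, and let $Y$ and $R$ be graded matrices of compatible sizes. Then $C(\ell+\ell')k$ bits describe a matrix $\tilde K$ with $\|Y(K-\tilde K)R\|\le C$. Decoding does not require $Y$ or $R$.*

*Proof.* We first describe a graded $\ell\times\ell'$ matrix up to an error $C$. Discard the singular values with $j>k$. Split the rest of the SVD into the blocks $k2^{-i-1}<j\le k2^{-i}$, for $0\le i\le\log_2k$. Block $i$ has rank at most $r_i=\lfloor k2^{-i}\rfloor$ and norm at most $b_i=C2^{(i+1)p}$. It is therefore $b_i$ times a product of two contractions with inner dimension $r_i$.

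By the volume bound, fixed nets for the two factors describe the block up to an error $2^{-i}$ with at most $(1+4b_i2^i)^{(\ell+\ell')r_i}$ choices. The errors sum to at most $2$. The number of bits is at most $C(\ell+\ell')k\sum_i(i+1)2^{-i}$.

Apply this to $(Y^*Y)^{1/2}$, call the approximation $\tilde Y$, and set $Y_0=(I+\tilde Y^*\tilde Y)^{1/2}$. Then $Y_0$ is graded. Moreover $\|Yv\|\le\|\tilde Yv\|+C\|v\|\le C\|Y_0v\|$, so $\|YY_0^{-1}\|\le C$. In the same way, $(RR^*)^{1/2}$ yields a graded $R_0$ with $\|R_0^{-1}R\|\le C$.

Finally, approximate the graded matrix $Y_0KR_0$ by $\tilde M$, and put $\tilde K=Y_0^{-1}\tilde MR_0^{-1}$. The claim follows from
$$Y(K-\tilde K)R=(YY_0^{-1})(Y_0KR_0-\tilde M)(R_0^{-1}R).\qquad\square$$

### 2.4 Krylov simulation

For a fixed symmetric matrix $D$, write $\mathcal K_j(X)=\mathcal R([X,DX,\dots,D^jX])$. The next lemma adapts [17, Lemma 4] to products requested in rounds.

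**Lemma 2.4.** *Let $O$ be a Haar orthogonal matrix and $X$ a fixed matrix. Suppose that a deterministic algorithm receives $OX$, adaptively requests $ODO^*V_1,\dots,ODO^*V_t$, and returns $V_{t+1}$, where each $V_i$ has $g$ columns. On an extended probability space there are mutually independent standard Gaussian matrices $Z_1,\dots,Z_{t+1}$, each with $g$ columns, such that almost surely*
$$\mathcal R(O^*V_1)\subset\mathcal R([X,Z_1]),\qquad \mathcal R(O^*V_{t+1})\subset\mathcal K_t([X,O^*V_1])+\mathcal K_{t-1}([Z_2,\dots,Z_{t+1}]).$$

*Proof.* We reveal $O$ on a growing subspace $\mathcal L$, starting from $\mathcal L_0=\mathcal R(X)$. Given the history, $O$ is a Haar isometry from $\mathcal L^\perp$ onto $(O\mathcal L)^\perp$. By invariance, this remains true after revealing $Ov$ or $O^*v$ for any $v$ determined by the history, and enlarging $\mathcal L$ accordingly.

In round $i$, take the columns $v$ of $V_i$ one at a time. Let $v'$ be the component of $v$ orthogonal to $O\mathcal L$. If $v'\ne0$, then $O^*v'/\|v'\|$ is uniform on the unit sphere of $\mathcal L^\perp$. Multiply it by an independent $\chi$ variable with $\dim\mathcal L^\perp$ degrees of freedom, and add an independent standard Gaussian vector in $\mathcal L$. The result $z$ is standard Gaussian and independent of the history, and $O^*v\in\mathcal L+\mathbb Rz$. If $v'=0$, draw $z$ independently. In either case, add $O^*v$ to $\mathcal L$.

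The $g$ vectors $z$ form $Z_i$, and we arrive at
$$\mathcal L_i'=\mathcal L_{i-1}+\mathcal R(O^*V_i)\subset\mathcal L_{i-1}+\mathcal R(Z_i).$$
For $i\le t$, now reveal $O$ on $\mathcal L_i=\mathcal L_i'+D\mathcal L_i'$. This determines the answers in round $i$, and hence $V_{i+1}$. Both inclusions follow from the recursion. $\square$

## 3 Regularized inversion with little storage

Put $B=k^sA$, $\bar x=k^sx^\dagger$ and $\bar b=k^{2s}b$. Then $\sigma_j(B)\le(k/j)^s$ and
$$\bar x=B^*w,\qquad \bar b=BB^*w+\bar e,\qquad\|\bar e\|\le4^s.$$
By (2.1), it suffices to recover $\bar x$ up to an error $C$. Let $B=U\Sigma V^*$ be a thin SVD, and let $(U_1,\Sigma_1,V_1)$ be its part with singular values larger than $1$. There are at most $k$ such values. If there are none, the output $0$ suffices.

### 3.1 Probes and the core matrix

Call $Y$ a *right probe of order $a$* if
$$V_1^*Y=\Sigma_1^a\Omega_1\quad\text{and}\quad\|(I-V_1V_1^*)Y\|\le2, \tag{3.1}$$
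where $\Omega_1$ has full row rank and singular values in $[1/2,2]$. Left probes are defined with $U_1$ in place of $V_1$. Probes are graded. Identity matrices are probes of order $0$, and $B^*$ and $B$ are right and left probes of order $1$.

**Lemma 3.1.** *Let $a\ge1$ and $\ell=\lceil200d_a\rceil$. Let $\Omega$ have $\ell$ columns and independent $N(0,1/\ell)$ entries. With probability at least $0.99$, the product $Y_a=B^*BB^*\cdots\Omega$, with $a$ alternating factors before $\Omega$, is a right probe of order $a$. Likewise, $X_a=BB^*B\cdots\Omega$ is a left probe of order $a$ with this probability.*

*Proof.* We have $Y_a=V\Sigma^a\Omega'$, where $\Omega'$ again has independent $N(0,1/\ell)$ entries. The part of $\Sigma^a$ outside $\Sigma_1^a$ has spectral norm at most $1$ and squared Frobenius norm at most $d_a$. Also $k\le d_a$. Now apply Lemma 2.1 with $u=\sqrt\ell/4$. The proof for $X_a$ is the same. $\square$

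**Proposition 3.1.** *Let $Y\in\mathbb R^{m\times\ell}$ be a right probe of order $a\ge1$, or let $Y=I$ and $a=0$. Let $X\in\mathbb R^{n\times\ell'}$ satisfy $U_1^*X=\Sigma_1^{a'}\Psi_1$, where $\Psi_1$ has full row rank and singular values in $[1/2,2]$. Assume $0\le a,a'\le t$. Then $C(\ell+\ell')k$ bits describe a matrix $\tilde K$ such that, for all admissible data,*
$$\|Y\tilde KX^*\bar b-\bar x\|\le C(1+\|f\|),\qquad f=X^*(I-U_1U_1^*)\bar b.$$

*Proof.* Let $u=U_1^*w+\Sigma_1^{-2}U_1^*\bar e$, so that $\|u\|\le C$. Then
$$X^*\bar b=R\binom uf,\qquad R=[\Psi_1^*\Sigma_1^{a'+2},\,I],$$
and $R$ is graded. Define $K=\Omega_1^\dagger\Sigma_1^{-a-a'-1}(\Psi_1^\dagger)^*$ and $F=(I-V_1V_1^*)Y\Omega_1^\dagger$. Both have norm at most $4$, and
$$YKX^*\bar b=(V_1+F\Sigma_1^{-a})(\Sigma_1U_1^*w+r),\qquad r=\Sigma_1^{-1}U_1^*\bar e+\Sigma_1^{-a'-1}(\Psi_1^\dagger)^*f.$$
Here $\|r\|\le C(1+\|f\|)$ and $\|V_1\Sigma_1U_1^*w-\bar x\|\le1$. If $a\ge1$, then $\|F\Sigma_1^{1-a}\|\le4$. If $Y=I$, then $F=0$. Thus the estimate holds with $K$ in place of $\tilde K$, and Lemma 2.3 completes the proof. $\square$

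### 3.2 Upper bounds

Each scheme stores $\tilde K$ and returns $\hat x=k^{-s}Y\tilde KX^*\bar b$. The matrices $X^*$ and $Y$ are applied through products with $A$ and $A^*$, and their Gaussian factors belong to the seed.

**Theorem 3.1.** *For $s>0$ and $t\ge1$ there is $\gamma_0=\gamma_0(s,t)$ such that, for $\gamma\ge\gamma_0$, $\delta\le1$ and $N\ge k$,*
$$S_{\rm pt}(t)\le Ckd_t,\qquad S_{\rm un}(t)\le Ckd_{\lfloor t/2\rfloor},\qquad S_{\rm un}(0)\le Ck(n+m).$$

*Proof.* All admissible data satisfy $\|(I-U_1U_1^*)\bar b\|\le1+4^s$. If $X$ is a left probe, then $\|f\|\le C$ for all of them. The uniform bounds follow from Proposition 3.1 with these choices:

- With no product, take $X=I_n$ and $Y=I_m$.
- For $t=1$ and $n\le m$, take $X=I_n$ and $Y=B^*$.
- For $t=1$ and $m<n$, take $X=B$ and $Y=I_m$.
- For $t\ge2$, take $X=X_a$ and $Y=Y_a$ with $a=\lfloor t/2\rfloor$.

For the pointwise bound, take $Y=Y_t$ and $\ell=\lceil200d_t\rceil$. Let $X\in\mathbb R^{n\times\ell}$ have independent $N(0,1/\ell)$ entries, so that applying $X^*$ needs no product. By Lemma 2.1, the condition on $U_1^*X$ holds with $a'=0$ with probability at least $0.99$. For fixed data, $\mathbb E\|f\|^2\le(1+4^s)^2$, so $\|f\|\le C$ with probability at least $0.99$. Proposition 3.1 again applies. $\square$

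**Remark 3.1.** For $t=1$ and $n\le m$, the uniform scheme has $K=U_1\Sigma_1^{-2}U_1^*$. It is therefore (1.3) with the exact SVD, followed by quantization.

## 4 Lower bounds

We run a scheme on about $k$ data vectors for one random operator, with the stored string fixed. We then show that the probability of succeeding on half of them is exponentially small. The exponent bounds $S$ from below.

### 4.1 A random operator

Fix $a\in\{t-1,t\}$ and put $d=d_a$, so that $k\le d\le N$. Let $L=t+2$ and
$$\Theta=\operatorname{diag}(\theta_1,\dots,\theta_L),\qquad\theta_i=1+i/L,\qquad\xi=L^{-1/2}(1,\dots,1)^*.$$
By the Vandermonde determinant, the vectors $\Theta^{-1}\xi,\xi,\dots,\Theta^t\xi$ are linearly independent. Hence there is a unit vector $\zeta$ with
$$(\zeta,\Theta^j\xi)=0\quad(0\le j\le t),\qquad c_0:=(\zeta,\Theta^{-1}\xi)\in(0,1]. \tag{4.1}$$
For the same reason there is $c_1\in(0,1]$ such that, for all vectors $v_0,\dots,v_t$,
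$$\sum_{i=1}^L\Big\|\sum_{j=0}^t\theta_i^jv_j\Big\|^2\ge c_1\sum_{j=0}^t\|v_j\|^2. \tag{4.2}$$

Choose $\kappa\in(0,1]$ with $2\gamma(2L\kappa)^s\le c_0/2$, and put $\delta_0=4(L\kappa)^{2s}$. Let $\kappa'>0$ be a small constant. It is chosen after all constants in the estimates below, and only the constants in the two theorems depend on it. Let $g$ be the largest multiple of $16$ not exceeding $\kappa'k$, and set
$$h=16Lg,\qquad M=\lfloor N/(2L)\rfloor.$$
For small $\kappa'$ and then small $\delta$, we have $g\ge\kappa'k/2$, $M\ge N/(4L)$ and $h\le\min(\kappa k,M)$.

On $\mathbb R^L\otimes\mathbb R^{h+M}$, whose dimension is at most $N$, define
$$D=\Theta\otimes\operatorname{diag}(I_h,\tau_1,\dots,\tau_M),\qquad\tau_l=\Big(\frac{\kappa k}{l+d}\Big)^s\le1.$$
We call $\mathbb R^L\otimes\mathbb R^h$ the *head* and its orthogonal complement the *tail*. Let $P$ be the projection onto the tail, which commutes with $D$. For $\eta\in\mathbb R^L$, put $H_\eta=\eta^*\otimes[I_h,0]$. By (4.1),
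$$H_\zeta D^j=H_{\Theta^j\zeta}\quad\text{and}\quad\Theta^j\zeta\perp\xi,\qquad0\le j\le t. \tag{4.3}$$

Let $O$ be Haar orthogonal and set
$$A=\lambda ODO^*,\qquad\lambda=\tfrac12(L\kappa k)^{-s},$$
padded with zeros to size $n\times m$. We ignore the padded coordinates, which neither affect the products nor reduce the error. Since $h\le\kappa k\le d$, the $i$th diagonal entry of the second factor of $D$ is at most $(\kappa k/i)^s$. Thus $\sigma_j(D)\le2(L\kappa k/j)^s$, and $A\in\mathcal A_s$.

For $i\le h$, the source $w=O(\Theta^{-2}\xi\otimes\mathbf e_i)$ has norm at most $1$. It gives $x^\dagger=\lambda O(\Theta^{-1}\xi\otimes\mathbf e_i)$ and $Ax^\dagger=\lambda^2O(\xi\otimes\mathbf e_i)$. By (2.1), $\delta/\lambda^2\ge\delta_0$ and $\gamma\sqrt\delta/\lambda\le c_0/2$. So $b=\lambda^2Ov$ is admissible for this source whenever $\|v-\xi\otimes\mathbf e_i\|\le\delta_0$. If the scheme succeeds on it, then $y_i=\lambda^{-1}O^*\hat x$ satisfies
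$$\|y_i-\Theta^{-1}\xi\otimes\mathbf e_i\|\le c_0/2. \tag{4.4}$$

**Lemma 4.1.** *Let $\nu_j=\sum_{l=1}^M\tau_l^{2j}$. There is $\mu\ge cd$ such that $\nu_j\ge\mu$ for $0\le j\le a$, and $\nu_j\ge\mu\tau_1^{2j}$ for $0\le j\le t$.*

*Proof.* Both $\nu_j$ and $\nu_j/\tau_1^{2j}$ are nonincreasing in $j$, so we take $\mu=\min(\nu_a,\nu_t/\tau_1^{2t})$. We have $\tau_l\ge2^{-s}\tau_1$ for $l\le d$, and $M\ge cd$. Hence $\nu_t/\tau_1^{2t}\ge cd$.

Since $M\ge cN$, monotonicity of the terms gives $\nu_a\ge c\sum_{l\le N}(k/(l+d))^{2as}$. We compare this sum with (1.4). If $2as<1$, it is at least $N(k/(2N))^{2as}\ge cd$. If $2as>1$, then $d\le Ck$, and the first $k$ terms contribute at least $cd$. If $2as=1$, then $d\le k(1+\log(N/k))\le2\sqrt{kN}$, and the sum is at least
$$k\log\Big(1+\frac N{d+1}\Big)\ge k\log\Big(1+\tfrac14\sqrt{N/k}\Big)\ge cd.\qquad\square$$

### 4.2 A large deviation bound

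The targets in (4.4) have no tail. A Krylov vector with a small tail must have small coefficients, apart from a few exceptional directions. Its head is then too small to reach a target. The next lemma makes this precise.

**Lemma 4.2.** *Let $Z=[Z',Z'']$ be standard Gaussian with $Lg$ columns, split in a fixed way. If $\kappa'$ is small enough, then outside an event of probability $3\exp(-cgd)$ there do not exist a set $\mathcal I\subset\{1,\dots,h\}$ of size $g/2$, a subspace $\Phi\subset\mathbb R^h$, and vectors $y_i=y_i'+y_i''$, $i\in\mathcal I$, that satisfy (4.4) and*
$$\sum_{i\in\mathcal I}\|P_\Phi\mathbf e_i\|^2\le\frac g{16},\qquad H_\zeta y_i'\in\Phi,\qquad Py_i'\in P\mathcal K_t(Z'),\qquad y_i''\in\mathcal K_a(Z''). \tag{4.5}$$

*Proof.* Put $r=g/16$, $q=(t+1)Lg$ and $c_2=\sqrt{c_1}/4$. Define two matrices with $q$ columns,
$$T=\big[\nu_j^{-1/2}PD^jZ\big]_{j=0}^t,\qquad F=\big[\mathbf 1_{j\le a}\,\nu_j^{-1/2}H_\zeta D^j[0,Z'']\big]_{j=0}^t.$$

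*Step 1: $T^*T$ has fewer than $r$ eigenvalues below $c_2^2$, except with probability $2\exp(-cgd)$.*

Fix $Q\in\mathbb R^{q\times r}$ with orthonormal columns and row blocks $Q_0,\dots,Q_t$. The tail row $(i,l)$ of $TQ$ is the corresponding row of $Z$ multiplied by
$$G_{il}=\sum_{j=0}^t\nu_j^{-1/2}(\theta_i\tau_l)^jQ_j.$$
By (4.2),
$$\mu\sum_{i=1}^LG_{il}^*G_{il}\succeq c_1E_l,\qquad E_l=\sum_{j=0}^t\frac{\mu\tau_l^{2j}}{\nu_j}Q_j^*Q_j.$$
Lemma 4.1 gives $0\preceq E_l\preceq I$, and the definition of $\nu_j$ gives $\sum_l\operatorname{tr}E_l=\mu r$.

For positive semidefinite $E,E'$ one has $\det(I+E+E')\le\det(I+E)\det(I+E')$. Also $\log(1+x)\ge x/2$ on $[0,1]$. The rows of $Z$ are independent, so
$$\mathbb E\exp\big(-\tfrac\mu2\|TQ\|_F^2\big)=\prod_{i,l}\det(I+\mu G_{il}^*G_{il})^{-1/2}\le\prod_l\det(I+c_1E_l)^{-1/2}\le\exp(-c_1\mu r/4).$$
Markov's inequality yields
$$\mathbb P\big(\|TQ\|_F\le2c_2\sqrt r\big)\le\exp(-c_1\mu r/8). \tag{4.6}$$

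Next, $\mathbb E\|T\|_F^2\le Cg$. By Lemma 4.1, $\|T\|_F$ is a $C\mu^{-1/2}$-Lipschitz function of $Z$. Thus $\|T\|_F\le C_1\sqrt r$ for a constant $C_1$, except with probability $\exp(-g\mu)$.

Take a $(c_2/C_1)$-net, in the spectral norm, of the matrices $Q$ with orthonormal columns. It has at most $\exp(Cg^2)$ elements. Suppose that $\|T\|_F\le C_1\sqrt r$ and that $T^*T$ has $r$ eigenvalues below $c_2^2$. Then some $Q$ has $\|TQ\|_F\le c_2\sqrt r$, and its nearest net point satisfies the event in (4.6). By the union bound, this has probability at most $\exp(Cg^2-c_1\mu r/8)$. Since $g\le C\kappa'\mu$, Step 1 follows for small $\kappa'$.

*Step 2: $\|F\|_F\le c_0c_2\sqrt g/10$, except with probability $\exp(-cgd)$.*

Let $Z_{\rm h}$ consist of the head rows of $Z$. It has $Cg^2$ entries, and Lemma 4.1 gives $\|F\|_F\le C\mu^{-1/2}\|Z_{\rm h}\|_F$. For $\epsilon>0$, Lemma 2.1 shows that $\|Z_{\rm h}\|_F\le Cg+\epsilon\sqrt{g\mu}$, except with probability $\exp(-\epsilon^2g\mu/2)$. Choose $\epsilon$ small, and then $\kappa'$ small.

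*Step 3: the conclusions of Steps 1 and 2 exclude (4.4)–(4.5).*

Suppose otherwise. By (4.5), there are $u_i\in\mathbb R^q$ with $Py_i=Tu_i$ and $H_\zeta y_i''=Fu_i$. Let $\mathcal N$ be spanned by the eigenvectors of $T^*T$ with eigenvalues below $c_2^2$. Let $\Pi$ be the projection onto $(\Phi+F\mathcal N)^\perp$, and put $\bar u_i=P_{\mathcal N^\perp}u_i$. By (4.4), $\|Tu_i\|\le1$. Hence
$$\|\bar u_i\|\le1/c_2,\qquad\Pi H_\zeta y_i=\Pi F\bar u_i.$$
The Cauchy–Schwarz inequality and Step 2 give
$$\sum_{i\in\mathcal I}(\Pi\mathbf e_i,H_\zeta y_i)\le\frac1{c_2}\sum_{i\in\mathcal I}\|F^*\Pi\mathbf e_i\|\le\frac{\sqrt g\,\|F\|_F}{c_2}\le\frac{c_0g}{10}.$$

On the other hand, $I-\Pi$ is the sum of $P_\Phi$ and a projection of rank at most $r$. Therefore $\sum_{i\in\mathcal I}\|\Pi\mathbf e_i\|^2\ge g/2-g/8$. By (4.1) and (4.4), $\|H_\zeta y_i-c_0\mathbf e_i\|\le c_0/2$. It follows that
$$\sum_{i\in\mathcal I}(\Pi\mathbf e_i,H_\zeta y_i)\ge c_0\Big(\frac g2-\frac g8\Big)-\frac{c_0g}4=\frac{c_0g}8,$$
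a contradiction. $\square$

### 4.3 The pointwise guarantee

**Theorem 4.1.** *Fix $s,\gamma>0$ and $t\ge1$. If $\delta$ is small enough in terms of $s,t,\gamma$, and $N\ge k$, then $S_{\rm pt}(t)\ge ckd_t$.*

*Proof.* Take $a=t$ and $X=[\xi\otimes\mathbf e_i]_{i=1}^g$. Run the scheme on each column of $\lambda^2OX$. The expected number of failures is at most $g/3$. So at least $g/2$ runs succeed with probability at least $1/3$ over $O$ and $\omega$.

All runs use the same stored string. Hence we can fix a seed and a string such that the resulting deterministic procedure succeeds on at least $g/2$ columns with probability at least $2^{-S}/3$ over $O$.

Perform the runs in parallel and apply Lemma 2.4. Each normalized output has the form $y_i'+y_i''$, with
$$y_i'\in\mathcal K_t(X),\qquad y_i''\in\mathcal K_t([Z_1,\dots,Z_{t+1}]).$$
We have $Py_i'=0$, and $H_\zeta y_i'=0$ by (4.3). Apply Lemma 4.2 with $\Phi=\{0\}$, $Z''=[Z_1,\dots,Z_{t+1}]$, and an independent Gaussian block $Z'$ with $g$ columns. This gives $2^{-S}/3\le3\exp(-cgd_t)$. Since $g\ge\kappa'k/2$ and $k$ is large, the assertion follows. $\square$

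### 4.4 The uniform guarantee

The pointwise scheme of Section 3 reads the coordinates of the data from a sketch, without using a product. Worst-case noise can corrupt any such reading unless the storage is large. We show that the first product is then aimed at the wrong part of the head, which leaves only $t-1$ useful products.

**Theorem 4.2.** *Fix $s,\gamma>0$ and $t\ge1$. If $\delta$ is small enough in terms of $s,t,\gamma$, and $N\ge k$, then $S_{\rm un}(t)\ge ckd_{t-1}$.*

*Proof.* Take $a=t-1$. By averaging, we can fix a seed and a stored string with the following property. For all $O$ in a set $\mathcal S$ of Haar measure at least $2^{-S-1}$, the resulting deterministic procedure succeeds on all admissible data.

*Step 1: random data.* Let $\mathcal H=\xi^\perp\otimes\mathbb R^h$, a subspace of the head, and let $N_1=\dim\mathcal H^\perp\ge N/4$. Split $\{1,\dots,h\}$ into $16L$ blocks $J$ of size $g$. For each block put $W_J=[\xi\otimes\mathbf e_i]_{i\in J}$. Its columns are orthonormal and lie in $\mathcal H^\perp$.

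Choose $\rho\in(0,1)$ with $1-\rho+2\sqrt{1-\rho^2}\le\delta_0/4$. Let $\Lambda=(G^*G)^{1/2}$, where $G\in\mathbb R^{N_1\times g}$ has independent $N(0,1/N_1)$ entries. Let $Z_0$ be standard Gaussian with $g$ columns, and take $O,G,Z_0$ independent. Define
$$X_J=\rho W_J\Lambda+\sqrt{(1-\rho^2)/N_1}\;P_{\mathcal H^\perp}Z_0.$$

The quantity $\|\Lambda-I\|_F$ is the distance from $G$ to the set of matrices with orthonormal columns. It is thus $1$-Lipschitz in $G$. Moreover,
$$\mathbb E\|\Lambda-I\|_F^2\le\mathbb E\|G^*G-I\|_F^2=g(g+1)/N_1.$$
Let $\kappa'$ be small. By Lemma 2.1, except with probability $2\exp(-cgN)$ we have both $\|\Lambda-I\|_F\le\delta_0\sqrt g/4$ and $\|P_{\mathcal H^\perp}Z_0\|_F\le2\sqrt{N_1g}$. In that case
$$\|X_J-W_J\|_F\le\delta_0\sqrt g/2. \tag{4.7}$$
Then at least half of the columns of $X_J$ lie within $\delta_0$ of the corresponding columns of $W_J$.

*Step 2: the first products miss the block.* For a matrix $Y$ with $g$ columns, let $V_1(Y)$ collect the first vectors that the procedure submits when run on the columns of $\lambda^2Y$. Put
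$$\Phi(Y)=\sum_{\eta\perp\xi}\mathcal R\big(H_\eta O^*V_1(Y)\big)\subset\mathbb R^h.$$
This space has dimension at most $Lg$. It depends on $O$ only through the restriction $O_{\mathcal H}$ of $O$ to $\mathcal H$. Say that $Y$ *misses* $J$ if
$$\sum_{i\in J}\|P_{\Phi(Y)}\mathbf e_i\|^2\le g/16.$$
Over all $16L$ blocks these sums add up to $\dim\Phi(Y)$. So every $Y$ misses some block.

Condition on $O_{\mathcal H}$. Let $\pi$ be the law of $g$ independent centered Gaussian columns in $(O\mathcal H)^\perp$ with covariance $I/N_1$. Set
$$\alpha=\mathbb P(O\in\mathcal S\mid O_{\mathcal H}),\qquad\beta_J=\pi\{Y:Y\text{ misses }J\}.$$
Then $\sum_J\beta_J\ge1$. Hence there is a fixed block $J$ with $\mathbb E[\alpha\beta_J]\ge2^{-S}/(32L)$.

Given $O_{\mathcal H}$, the matrix $OW_J$ is a uniform orthonormal frame in $(O\mathcal H)^\perp$. By the polar decomposition, $\Gamma=OW_J\Lambda$ has law $\pi$. The matrix $\Gamma'=N_1^{-1/2}OP_{\mathcal H^\perp}Z_0$ also has law $\pi$, and it is conditionally independent of $(O,\Lambda)$. Furthermore,
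$$OX_J=\rho\Gamma+\sqrt{1-\rho^2}\,\Gamma'.$$

Apply Lemma 2.2 conditionally, with $f_1(\Gamma)=\mathbb P(O\in\mathcal S\mid O_{\mathcal H},\Gamma)$ and with $f_2$ the indicator of missing $J$. Taking expectations and using Jensen's inequality, we obtain
$$\mathbb P(O\in\mathcal S,\ OX_J\text{ misses }J)\ge\mathbb E\big[(\alpha\beta_J)^{1/(1-\rho)}\big]\ge\Big(\frac{2^{-S}}{32L}\Big)^{1/(1-\rho)}. \tag{4.8}$$

*Step 3: the remaining products do not suffice.* Run the procedure in parallel on the columns of $\lambda^2OX_J$. Apply Lemma 2.4 conditionally on $(\Lambda,Z_0)$. Then $[Z_0,\dots,Z_{t+1}]$ is standard Gaussian. Put $Z'=[Z_0,Z_1]$ and $Z''=[Z_2,\dots,Z_{t+1}]$. The normalized outputs split as $y_i'+y_i''$, with
$$y_i'\in\mathcal K_t([X_J,O^*V_1])\subset\mathcal K_t([X_J,Z_1]),\qquad y_i''\in\mathcal K_{t-1}(Z'').$$

Since $PX_J$ is a multiple of $PZ_0$, we have $Py_i'\in P\mathcal K_t(Z')$. Since the columns of $X_J$ lie in $\mathcal H^\perp$, (4.3) gives $H_\zeta D^jX_J=0$ for $j\le t$. It also gives $\mathcal R(H_\zeta D^jO^*V_1)\subset\Phi(OX_J)$. Thus $H_\zeta y_i'\in\Phi(OX_J)$.

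Suppose that the event in (4.8) occurs and that (4.7) holds. Then (4.4) holds for at least $g/2$ indices in $J$, and (4.5) holds for them with $\Phi=\Phi(OX_J)$. By Lemma 4.2 and Step 1,
$$\Big(\frac{2^{-S}}{32L}\Big)^{1/(1-\rho)}\le3\exp(-cgd)+2\exp(-cgN).$$
Since $d=d_{t-1}\le N$, $g\ge\kappa'k/2$ and $k$ is large, we conclude that $S\ge ckd_{t-1}$. $\square$

**Remark 4.1.** Up to zero padding, the hard matrices are symmetric positive definite, and their spectrum is known to the scheme. Theorem 4.1 uses only exact data.

## 5 Consequences and discussions

Theorems 3.1, 4.1 and 4.2 prove (1.5). Together with (1.4), they give the following orders.

**Corollary 5.1.** *Fix $s>0$, $t\ge1$ and $\gamma\ge\gamma_0(s,t)$. For all sufficiently small $\delta$ and all $N\ge k$, one has $S_{\rm pt}(t)\asymp kd_t$ and*
$$S_{\rm un}(t)\asymp\begin{cases}kN,&t=1,\\ kd_1,&t=2,\\ k^2,&2s\lfloor t/2\rfloor>1.\end{cases}$$
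*In particular, $S_{\rm pt}(t)$ stays bounded as $N\to\infty$ if and only if $2st>1$.*

The table lists two cases. The exponent $s=1/4$ is the decay rate of the planar X-ray transform. The entries refer to the whole class $\mathcal A_s$.

| Products | $s>1/2$, pointwise | $s>1/2$, uniform | $s=1/4$, pointwise | $s=1/4$, uniform |
|---|---|---|---|---|
| $t=1$ | $k^2$ | $kN$ | $k^{3/2}N^{1/2}$ | $kN$ |
| $t=2$ | $k^2$ | $k^2$ | $k^2\log(2N/k)$ | $k^{3/2}N^{1/2}$ |
| $t=3,4,5$ | $k^2$ | $k^2$ | $k^2$ | not determined |
| fixed $t\ge6$ | $k^2$ | $k^2$ | $k^2$ | $k^2$ |

For square matrices, Theorems 3.1 and 4.2 give $S_{\rm un}(0)\asymp S_{\rm un}(1)\asymp kn$. Under the uniform guarantee, a single product therefore saves at most a constant factor, however it is used. For $s>1/2$, the second product saves a factor of order $n/k$, and any fixed number of further products saves only a constant.

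The results also cover the general penalty in [14], when the penalty matrix $L_0$ is invertible and known to the scheme. The source condition there reads $L_0x^\dagger=(AL_0^{-1})^*w$, and products with $A$ and with $AL_0^{-1}$ simulate each other. Hence all bounds hold for the class $AL_0^{-1}\in\mathcal A_s$ and the error $\|L_0(\hat x-x^\dagger)\|$.

## 6 Conclusion

For polynomially decaying singular values, a fixed number $t\ge1$ of online products and a free random seed, we have determined the order of the storage needed for the pointwise error $O(\delta^{1/2})$. For the uniform guarantee we have determined it when $t\le2$ or $2s\lfloor t/2\rfloor>1$. For $n\le m$, the range-preserving formula of Ito and Jin, suitably quantized, has optimal storage among all uniform methods with one product. In the remaining uniform cases, the gap between $kd_{t-1}$ and $kd_{\lfloor t/2\rfloor}$ is open.
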